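# A bi-Lipschitz Hilbert embedding of optimal partial transport on the line

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear optimal transport is exact on the real line, where quantile functions embed the 2-Wasserstein space isometrically in a Hilbert space. Its extension to measures of unequal mass, the linear optimal partial transport (LOPT) embedding, loses this property for every choice of reference. We ask whether some other Hilbert embedding can preserve optimal partial transport (OPT) on the line, and we show that one does, up to an absolute constant. The embedding uses no reference measure. Its distortion is independent of the penalty, the masses, the number of atoms and the size of the supports. It follows that sliced OPT is equivalent to a negative definite kernel in every dimension, and that OPT on $\mathbb R^d$ has a bi-Lipschitz Hilbert embedding exactly when $d=1$.

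## 1 Introduction

Optimal transport (OT) distances compare measures in a way that respects the geometry of the underlying space. Many learning methods, however, need their inputs to be vectors. The Linear Optimal Transport (LOT) framework [19] supplies such vectors by transporting a fixed reference to each measure. On the line nothing is lost in this step, and this exactness is why sliced Wasserstein distances yield positive definite kernels [15].

When the data have different masses or contain outliers, one replaces OT by an unbalanced variant such as optimal partial transport (OPT) [7, 13]. The linearization has been carried over to the Hellinger–Kantorovich distance in [9], and to OPT by Bai, Medri, Díaz Martín, Khan and Kolouri [3], whose LOPT embedding is our starting point. Sliced versions have also been developed [4, 6]. The one-dimensional foundation is missing, though: even on $\mathbb R$, the LOPT discrepancy is not comparable to OPT. This leads to our question. *Is that a defect of the particular embedding, or is OPT on the line inherently non-Euclidean?*

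There are reasons to expect the second answer. Destroying mass at one place shifts all later quantiles, so OPT resembles an edit distance between quantile functions. Edit distance has unbounded Euclidean distortion [14], and so does the quotient of $\ell^2(\mathbb Z)$ by shifts [11]. For Wasserstein spaces, strong obstructions are known in higher dimensions [2, 17].

The closest positive results that we know are of two kinds. Bate and García Pulido [5] embed configurations of a fixed number of points, for a partial transport metric in which mass is created at a boundary. Letrouit and Mérigot [16] prove bi-Hölder bounds for several embeddings of balanced measures under moment conditions. Neither gives a bi-Lipschitz bound for arbitrary positive measures, and we have not found the question in the literature.

**Contributions:** We prove that OPT on the line embeds in a Hilbert space with distortion bounded by an absolute constant. The main point is uniformity in the ratio between the length of the supports and the largest distance over which mass is moved. The number of places where the quantiles can be shifted grows with this ratio, and so does the number of relevant scales. We avoid losing a factor at each scale by using a cascade of unit vectors whose errors telescope. On measures of bounded mass and support the embedding is explicit, and its distances are given by a scalar recursion.

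Several ingredients have precedents. Minimizing over one shift of the quantiles is the classical description of transport on the circle [12]. Cancelling phases with tensor products is standard in bi-Lipschitz invariant theory [8]. Our summation over scales for total variation is in the spirit of the weak-type estimates of [10].

**Organization:** Section 2 recalls OPT and explains why LOPT does not answer the question. Section 3 defines the embedding and states the results. Section 4 treats sliced OPT, dimension reduction and higher dimensions. The proofs are in the appendix.

## 2 Background: OPT and LOPT

### 2.1 Static Formulation of Optimal Partial Transport

Let $\mathcal M_+(\mathbb R^d)$ be the set of finite positive Borel measures, and write $|\mu|$ for total mass. For $\lambda>0$,
$$
OPT_\lambda(\mu,\nu)=\inf_{\gamma}\int\|x-y\|^2\,d\gamma+\lambda\big(|\mu-\gamma_0|+|\nu-\gamma_1|\big),
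$$
where $\gamma\ge0$ has marginals $\gamma_0\le\mu$ and $\gamma_1\le\nu$. As in [3], this quantity is a squared distance.

We use three elementary facts. First, $OPT_\lambda$ is homogeneous of degree one in the pair $(\mu,\nu)$. Second, dilating space by $\lambda^{-1/2}$ turns $OPT_\lambda$ into $\lambda\,OPT_1$. Third, for $\eta\ge 0$,
$$
|OPT_\lambda(\mu+\eta,\nu)-OPT_\lambda(\mu,\nu)|\le\lambda|\eta|. \tag{1}
$$
Indeed, a plan for $(\mu,\nu)$ is also a plan for $(\mu+\eta,\nu)$, and a plan for $(\mu+\eta,\nu)$ becomes one for $(\mu,\nu)$ after discarding mass at most $|\eta|$.

### 2.2 LOPT on the Line

Given a reference $\mu^0$, the LOPT embedding of $\mu^i$ records a displacement $u^i$, the transported part $\bar\mu^i\le\mu^0$ and the created mass $\nu^i$. The LOPT discrepancy is
$$
\int\min(\|u^i-u^j\|^2,2\lambda)\,d(\bar\mu^i\wedge\bar\mu^j)+\lambda|\bar\mu^i-\bar\mu^j|+\lambda(|\nu^i|+|\nu^j|),
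$$
and the last term is usually dropped [3].

Take $\mu^i=M\delta_x$ and $\mu^j=M\delta_y$ with $M>|\mu^0|$. With the last term, the discrepancy is positive even when $x=y$. Without it, the discrepancy is at most $2\lambda|\mu^0|$, whereas $OPT_\lambda(\mu^i,\mu^j)=M\min(|x-y|^2,2\lambda)$. So no reference makes LOPT comparable to OPT.

An isometric embedding is also impossible. It would send $x\mapsto\delta_x$ to a bounded curve that is locally an isometry, and in a Hilbert space such a curve must be a straight line.

### 2.3 Negative Definite Kernels

A symmetric kernel $K$ that vanishes on the diagonal is *negative definite* if $\sum c_ac_bK(x_a,x_b)\le0$ whenever $\sum c_a=0$. By Schoenberg's theorem [18], this holds exactly when $K(x,y)=\|\Phi(x)-\Phi(y)\|^2$ for some map $\Phi$ into a Hilbert space. In that case $e^{-sK}$ is positive definite for all $s>0$.

Negative definiteness is a closed condition on finitely many points at a time. By Tychonoff's theorem, a metric space therefore embeds with a given distortion as soon as all its finite subsets do.

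## 3 Hilbert Embedding of Optimal Partial Transport

**Theorem 3.1.** *There is an absolute constant $C_0$ such that, for every $\lambda>0$, there is a map $\Phi_\lambda$ from $\mathcal M_+(\mathbb R)$ to a Hilbert space with*
$$
OPT_\lambda(\mu,\nu)\le\|\Phi_\lambda(\mu)-\Phi_\lambda(\nu)\|^2\le C_0\,OPT_\lambda(\mu,\nu)\qquad\text{for all }\mu,\nu .
$$

In the rest of this section $\lambda=1$, $L\ge2$ is an integer, and measures have mass at most $1$ and support in $[0,L-1]$. The symbols $\lesssim$ and $\asymp$ hide absolute constants, which in particular do not depend on $L$.

### 3.1 Shift Formulation of Optimal Partial Transport

Let $F_\mu(x)=\mu((-\infty,x])$. We cut $[0,L)$ into cells $[t-1,t)$ and set
$$
z^\mu_t(n)=\int_{t-1}^te^{inF_\mu(x)}\,dx,\qquad 1\le t\le L,\quad n\ge1 .
$$
An array $z=(z_t(n))$ is **admissible** if $|z_t(n)|\le1$, $z_t(1)\ne0$, $|z_L(n)|=1$, and
$$
\sum_{n\le2^j}|z_t(n)|^2\le7\cdot2^{j-l}\sum_{n\le2^l}|z_t(n)|^2\qquad(0\le l\le j). \tag{2}
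$$
A **shift** is a real sequence $G=(G_0,\dots,G_L)$ with $G_0=0$. We write
$$
(Gz)_t(n)=e^{inG_t}z_t(n),\qquad TV(G)=\sum_{t=1}^L|G_t-G_{t-1}|,\qquad \|z\|_*^2=\sum_{t,n}\frac{|z_t(n)|^2}{n^2}.
$$
Shifts preserve admissibility.

**Lemma 3.2.** *The array $z^\mu$ is admissible, and*
$$
OPT_1(\mu,\nu)\asymp\inf_G\ \|Gz^\mu-z^\nu\|_*^2+TV(G).
$$

The first term pays for transport and the second for creation and destruction. Condition (2) comes from the positivity of the distribution of $F_\mu$ on each cell. It says that the high frequencies cannot carry much more energy than the low ones, and this is what makes the shifts detectable.

### 3.2 The Embedding

Let $\varepsilon=10^{-4}$, and let $N$ be a large absolute integer, fixed in Appendices C and D. We assign frequencies to levels $j\ge0$ by
$$
B_0=\{1\},\qquad B_j=\emptyset\ \ (1\le j\le N),\qquad B_j=\{n:\ 2^{j-N-1}<n\le2^{j-N}\}\ \ (j>N).
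$$
For $n\in B_j$, write $2^j=a_nn+s_n$ with integers $a_n\geq 1$ and $0\le s_n<n$. For $w\in\mathbb C$ let $w^{[a]}=w^a/|w|^{a-1}$, with $0^{[a]}=0$. For an admissible array $z$, put
$$
r_j(t)=\sum_{n\in B_j}|z_t(n)|^2,\qquad R_j(t)=\sum_{l\le j}r_l(t),\qquad p_j(t)=\varepsilon2^{-j}R_j(t).
$$

**Definition 3.3.** Set $\Psi_j(1)=1\in\mathbb C$ for all $j\ge0$. Suppose the vectors $\Psi_j(t)$ have been defined. For an integer $s\ge0$, let $\Psi^{(s)}(t)$ be the tensor product of the $\Psi_l(t)$ over the positions $l$ of the ones in the binary expansion of $s$, with $\Psi^{(0)}=1$. Define
$$
\begin{aligned}
Z_j(t)&=\bigoplus_{n\in B_j}z_t(n)^{[a_n]}\,\Psi^{(s_n)}(t),\\
U_j(t)&=\sqrt{R_{j-1}(t)}\;\Psi_{j-1}(t)^{\otimes2}\ \oplus\ Z_j(t),\\
\Psi_j(t+1)&=\sqrt{1-p_j(t)}\;\Psi_j(t)\ \oplus\ \sqrt{\varepsilon2^{-j}}\;U_j(t),
\end{aligned}
$$
omitting the first summand of $U_0$. The **embedding** of $z$ is
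$$
\Phi(z)=\Big(2^{-j}\,U_j(t)\otimes\overline{\Psi_j(t)}\Big)_{t\le L,\ j\ge0}\ \oplus\ \Big(n^{-1}z_t(n)\,\overline{\Psi^{(n)}(t)}\Big)_{t\le L,\ n\ge2}.
$$

By induction, $\|U_j(t)\|^2=R_j(t)$ and $\|\Psi_j(t)\|=1$. Each of these vectors lies in a finite-dimensional coordinate space that does not depend on $z$. Since $R_j\le2^j$, the vector $\Phi(z)$ has finite norm.

The construction can be read as follows. If every cell is shifted by the same $g$, and each initial vector $\Psi_j(1)$ is multiplied by $e^{i2^jg}$, then every $\Psi_j(t)$ and $U_j(t)$ is multiplied by $e^{i2^jg}$ and $\Phi$ does not change. Thus $\Psi_j$ keeps track of the shift at resolution $2^{-j}$. It forgets earlier cells at the rate $p_j$, which adapts to the measure.

### 3.3 Comparison with the OPT Distance

Let $z,z'$ be admissible, and let primes denote the objects built from $z'$. Sums over $t,j$ run over $1\le t\le L$ and $j\ge0$. The first result compares the two arrays without shifting them.

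**Proposition 3.4.** *We have*
$$
\|z-z'\|_*^2\asymp\|\Phi(z)-\Phi(z')\|^2+\mathcal Q(z,z'),
$$
*where* $\mathcal Q(z,z')=\sum_{t,j}4^{-j}\big(R_j(t)+R_j'(t)\big)\|\Psi_j(t)-\Psi_j'(t)\|^4$.

It matters that the remainder $\mathcal Q$ is quartic: Proposition 3.6 below uses this to sum over the levels. The second result bounds the effect of a shift.

**Proposition 3.5.** *If $z'=Gz$, then*
$$
\|\Phi(z)-\Phi(z')\|^2+\sum_{t,j}4^{-j}R_j(t)\,\|e^{i2^jG_t}\Psi_j(t)-\Psi_j'(t)\|^2\lesssim TV(G).
$$

The third recovers a good shift from the embedded vectors.

**Proposition 3.6.** *For any admissible $z,z'$ there is a shift $G$ with*
$$
TV(G)+\sum_{t,j}4^{-j}\big(R_j(t)+R_j'(t)\big)\|e^{i2^jG_t}\Psi_j(t)-\Psi_j'(t)\|^4\lesssim\|\Phi(z)-\Phi(z')\|^2 .
$$

Together they give the explicit form of Theorem 3.1.

**Theorem 3.7.** *For measures of mass at most $1$ supported in $[0,L-1]$,*
$$
\|\Phi(z^\mu)-\Phi(z^\nu)\|^2\asymp OPT_1(\mu,\nu).
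$$

### 3.4 The Embedding in the Discrete Setting

For a discrete measure, $F_\mu$ is a step function and $z_t^\mu(n)$ is a finite sum. The tensors never have to be formed. Put $k_j(t)=\langle\Psi_j(t),\Psi_j'(t)\rangle$, with the inner product conjugate-linear in its first argument. Then $k_j(1)=1$ and
$$
k_j(t+1)=\sqrt{(1-p_j)(1-p_j')}\;k_j(t)+\varepsilon2^{-j}\langle U_j(t),U_j'(t)\rangle. \tag{3}
$$
The last inner product is a polynomial in the $k_l(t)$ with $l<j$, and the inner products of the coordinates of $\Phi$ are obtained in the same way. Keeping only frequencies $n\le M$ and levels with $2^{j-N}\le M$ changes the squared distance by $O(L/M)$. Given the arrays, the truncated distance takes $O(LM)$ arithmetic operations.

## 4 Applications

**Sliced OPT kernels:** Let $\sigma$ be a probability measure on $\mathbb S^{d-1}$, and let $\lambda(\theta)>0$ be $\sigma$-integrable. The sliced OPT cost of [4] is
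$$
SOPT(\mu,\nu)=\int OPT_{\lambda(\theta)}(\theta_\#\mu,\theta_\#\nu)\,d\sigma(\theta),
$$
where $\theta_\#\mu$ is the image of $\mu$ under $x\mapsto\theta\cdot x$.

**Corollary 4.1.** *For every $d$, $\sigma$ and $\lambda(\cdot)$ there is a negative definite kernel $K$ on $\mathcal M_+(\mathbb R^d)$ with $SOPT\le K\le C_0\,SOPT$. In particular, $e^{-sK}$ is positive definite for every $s>0$.*

This extends the kernels of [15] to measures of unequal mass, at the price of a constant factor.

**Dimension reduction:** Combining Corollary 4.1 with the Johnson–Lindenstrauss lemma, any $m$ positive measures can be represented by vectors in $\mathbb R^{O(\log m)}$ whose squared distances match all their sliced OPT costs within an absolute factor. On the line the same holds for OPT itself.

**Higher dimensions:** Slicing cannot be dispensed with. The negative half of the next statement follows quickly from known lower bounds for the planar earth mover's distance [1, 17].

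**Corollary 4.2.** *The space $(\mathcal M_+(\mathbb R^d),\sqrt{OPT_\lambda})$ admits a bi-Lipschitz embedding into a Hilbert space if and only if $d=1$.*

## 5 Summary

We showed that OPT on the line is Hilbertian up to an absolute constant, although LOPT does not achieve this for any reference and no isometric embedding exists. The result passes to sliced OPT in all dimensions, and fails for OPT itself from dimension two on. The constant given by our proof is large, and we report no experiments. It would be useful to find the optimal constant, a version of the embedding suited to practice, and an analogue for the Hellinger–Kantorovich distance.

# Appendix

## A Notation

The letter $C$ and the symbol $O(\cdot)$ denote absolute constants that do **not** depend on $N$. The symbol $\lesssim$ may hide a dependence on $N$. We omit the argument $t$ when it is clear. For two admissible arrays we use:

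- $\bar R_j=R_j+R_j'$ and $w_j=\big(\sqrt{R_j}-\sqrt{R_j'}\big)^2$.
- $d_j=\|\Psi_j-\Psi_j'\|$, $\ \sigma_j=1-|k_j|^2\le d_j^2$, and $\Delta_j=d_j^4+2\sigma_j$.
- $\iota_j=\|U_j\otimes\overline{\Psi_j}-U_j'\otimes\overline{\Psi_j'}\|$.
- $e_j=\|\Psi_j^{\otimes2}\otimes\overline{\Psi_{j+1}}-\Psi_j'^{\otimes2}\otimes\overline{\Psi'_{j+1}}\|$, so that $e_j^2=2-2\operatorname{Re}(k_j^2\,\overline{k_{j+1}})$.
- $\mathcal T=\sum_{t,j}4^{-j}\iota_j^2$ and $\mathcal W=\sum_{t,j}4^{-j}w_j$.
- $\mathcal A$ is the contribution of the second family of coordinates, so that $\|\Phi(z)-\Phi(z')\|^2=\mathcal T+\mathcal A$.

Since $R_j$ is the sum of $|z_t(n)|^2$ over $n\le\max(1,2^{j-N})$, condition (2) gives
$$
R_l\le R_j\le7\cdot2^{j-l}R_l\qquad(l\le j). \tag{4}
$$
For unit vectors $v,v'$ and $a,a'\ge0$,
$$
\|av-a'v'\|^2=(a-a')^2+aa'\|v-v'\|^2\ge\tfrac14(a+a')^2\|v-v'\|^2. \tag{5}
$$

We record three lower bounds for $\iota_j$. Comparing norms gives $\iota_j^2\ge w_j$. Expanding the square gives $\iota_j^2\ge\bar R_j(1-|k_j|)\ge\bar R_j\sigma_j/2$. Applying (5) to the first summand of $U_{j+1}$ gives $\iota_{j+1}^2\ge\bar R_je_j^2/4$. Hence
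$$
\mathcal W\le\mathcal T,\qquad\sum_{t,j}4^{-j}\bar R_j\sigma_j\le2\mathcal T,\qquad\sum_{t,j}4^{-j}\bar R_je_j^2\le16\,\mathcal T. \tag{6}
$$

## B Proof of Lemma 3.2

**Admissibility.** Since $0\le F_\mu\le1$, we have $|z_t(1)|\ge\cos\frac12$. On the last cell $F_\mu$ is constant, so $|z_L(n)|=1$.

To prove (2), extend $z_t(n)$ to $n\in\mathbb Z$ by the same formula, and let $S(M)=\sum_{n=1}^M|z_t(n)|^2$. The numbers $|z_t(n)|^2$ are the Fourier coefficients of a positive measure, and the Fejér kernel is nonnegative. So for every integer $b$,
$$
\sum_{|n|<M}\Big(1-\frac{|n|}M\Big)|z_t(b+n)|^2\le\sum_{|n|<M}\Big(1-\frac{|n|}M\Big)|z_t(n)|^2\le1+2S(M).
$$
The weights are at least $\frac12$ on $M$ consecutive integers. Hence any $M$ consecutive frequencies carry at most $2+4S(M)\le7S(M)$, where we used $S(M)\ge\cos^2\frac12$. This gives (2).

**Passing to quantiles.** Let $P_t^\mu(m)$ be the length of $\{x\in[t-1,t):F_\mu(x)\le m\}$. For $0\le m<|\mu|$, it is the length of $[t-1,t)\cap[0,q_\mu(m)]$, where $q_\mu$ is the quantile function. Put
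$$
E(G)=\sum_t\|f_t\|_{L^2}^2,\qquad f_t=P^\mu_t(\cdot-G_t)-P_t^\nu .
$$
Integration by parts gives $|\hat f_t(n)|=|e^{inG_t}z^\mu_t(n)-z^\nu_t(n)|/n$, where $\hat f(n)=\int e^{inm}f(m)\,dm$. If $|G_t|\le1$, then $f_t$ is supported in an interval of length $2$, so $|\hat f_t(0)|^2\le2\|f_t\|^2$. Parseval's identity on an interval of length $2\pi$ then yields
$$
(\pi-1)E(G)\le\|Gz^\mu-z^\nu\|_*^2\le\pi E(G)\qquad\text{if }\max_t|G_t|\le1 .
$$

**From a plan to a shift.** Given a plan $\gamma$, let $\eta_0=\mu-\gamma_0$ and $\eta_1=\nu-\gamma_1$. For $t\ge1$ set $G_t=F_{\eta_1}(t-1)-F_{\eta_0}(t-1)$. Then $|G_t|\le1$ and $TV(G)\le|\eta_0|+|\eta_1|$.

On cell $t$, subtract the constant $F_{\eta_1}(t-1)$ from $F_\mu+G_t$ and from $F_\nu$. The results differ from $F_{\gamma_0}$ and $F_{\gamma_1}$ by at most $\eta_0((t-1,t])$ and $\eta_1((t-1,t])$, respectively. Changing a function on a cell by at most $h$ changes its distribution function by at most $h$ in $L^1$, hence by at most $h$ in squared $L^2$ norm. Therefore
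$$
\tfrac13E(G)\le|\eta_0|+|\eta_1|+\sum_t\|P_t^{\gamma_0}-P_t^{\gamma_1}\|^2\le|\eta_0|+|\eta_1|+\int_0^{|\gamma|}|q_{\gamma_0}-q_{\gamma_1}|^2\,dm .
$$
The monotone coupling is optimal, so the right side is at most the cost of $\gamma$.

**From a shift to a plan.** If $TV(G)>1$, then $OPT_1(\mu,\nu)\le2\le2\,TV(G)$. Otherwise write $G=G^+-G^-$, where $G^\pm$ are nondecreasing, start at $0$, and satisfy $G_L^++G_L^-=TV(G)$. Put
$$
\tilde\mu=\mu+\sum_t(G_t^+-G_{t-1}^+)\delta_{t-1},\qquad\tilde\nu=\nu+\sum_t(G_t^--G_{t-1}^-)\delta_{t-1}.
$$
Then $E(G)=\sum_t\|P_t^{\tilde\mu}-P_t^{\tilde\nu}\|^2$, and the term $t=L$ equals $\big||\tilde\mu|-|\tilde\nu|\big|$.

For $0\le m<\min(|\tilde\mu|,|\tilde\nu|)$, the interval between $q_{\tilde\mu}(m)$ and $q_{\tilde\nu}(m)$ either meets at most two cells or contains a whole cell. In both cases
$$
\min\big(|q_{\tilde\mu}(m)-q_{\tilde\nu}(m)|^2,2\big)\le2\sum_t|P_t^{\tilde\mu}(m)-P_t^{\tilde\nu}(m)|^2 .
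$$
Match the two quantiles whenever their squared distance is at most $2$, and leave the remaining mass unmatched. This gives $OPT_1(\tilde\mu,\tilde\nu)\le3E(G)$. By (1), $OPT_1(\mu,\nu)\le3E(G)+TV(G)$. ∎

## C Proof of Proposition 3.4

For $j>N$ let $Y_j=\sum_{l\le j-N}d_l$. It bounds $\|\Psi^{(s)}-\Psi'^{(s)}\|$ for every $s\le2^{j-N}$. Define
$$
\mathcal I=\sum_{t,j}4^{-j}\|Z_j-Z_j'\|^2,\qquad\mathcal D=\sum_{t,j}4^{-j}\bar R_j\Delta_j,
$$
$$
\mathcal V=\sum_j2^{-j}d_j(L+1)^2,\qquad\mathcal H=\sum_t\sum_{j>N}4^{-j}r_jY_j^2 .
$$
All these sums are finite, since $d_j\le2$ and $R_j,R_j'\le2^j$.

### C.1 The telescoping identity

A direct computation from $d_j^2=2-2\operatorname{Re}k_j$ gives
$$
\|\Psi_j^{\otimes2}-\Psi_j'^{\otimes2}\|^2=2-2\operatorname{Re}k_j^2=4d_j^2-\Delta_j. \tag{7}
$$
Let $\rho_j=\sqrt{R_jR_j'}$, and abbreviate $p=p_j$, $p'=p_j'$. Since $p,p'\le\frac12$,
$$
\big(\sqrt{1-p}-\sqrt{1-p'}\big)^2\le\big(\sqrt p-\sqrt{p'}\big)^2=\varepsilon2^{-j}w_j .
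$$
The quantity $1-\sqrt{pp'}-\sqrt{(1-p)(1-p')}$ is the average of these two squares. Applying the equality in (5) to the recursion of Definition 3.3, and using (7), we get
$$
\frac{2^j}\varepsilon\big(d_j(t+1)^2-d_j(t)^2\big)=-\rho_jd_j^2+\rho_{j-1}\big(4d_{j-1}^2-\Delta_{j-1}\big)+\|Z_j-Z_j'\|^2+O(w_j+w_{j-1}),
$$
where terms with index $-1$ are zero.

Multiply by $4^{-j}$ and sum over $t$ and $j$. The terms $\rho_jd_j^2$ cancel exactly, and $d_j(1)=0$. Since $2\rho_j=\bar R_j-w_j$ and $\Delta_j\le18$, what remains is
$$
\varepsilon^{-1}\mathcal V+\tfrac18\mathcal D=\mathcal I+O(\mathcal W). \tag{8}
$$

### C.2 A bound for $\mathcal T$

Write (3) as $k_j(t+1)=\alpha k_j+b$, with $\alpha=\sqrt{(1-p)(1-p')}$. Then $|b|^2\le pp'$ and $\varepsilon2^{-j}\iota_j^2=p+p'-2\operatorname{Re}(b\,\overline{k_j})$. Expanding $1-|\alpha k_j+b|^2$ gives
$$
\sigma_j(t+1)\ge\alpha^2\sigma_j+\alpha\varepsilon2^{-j}\iota_j^2+\big[(1-\alpha)(p+p')-2pp'\big].
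$$
The bracket is nonnegative because $1-\alpha\ge(p+p')/2$. Therefore
$$
\sigma_j(t+1)\ge(1-p-p')\,\sigma_j(t)+\tfrac12\varepsilon2^{-j}\iota_j(t)^2 .
$$
Summing over $t$, and then over $j$ with weights $2^{-j}$, we obtain
$$
\mathcal T\le2\varepsilon^{-1}\mathcal V+\mathcal D. \tag{9}
$$

### C.3 A bound for $\mathcal H$

By (7) and the triangle inequality,
$$
2d_j\le d_{j+1}+f_j,\qquad\text{where } f_j=e_j+\sqrt{\Delta_j}. \tag{10}
$$
By (6), $\sum_{t,j}4^{-j}\bar R_jf_j^2\le C(\mathcal T+\mathcal D)$. Iterating (10) gives $d_l\le2^{l-j}d_j+\sum_{l\le m<j}2^{l-m-1}f_m$. Summing over $l\le j-N$,
$$
Y_j\le2^{1-N}d_j+\sum_{m<j}\min(1,2^{j-m-N})\,f_m .
$$
Moreover,
$$
\sqrt{r_j}\,d_j=\|Z_j\otimes(\overline{\Psi_j}-\overline{\Psi_j'})\|\le\iota_j+\|Z_j-Z_j'\| .
$$
Put $\kappa(i)=2^{-i/2}\min(1,2^{i-N})$. Using (4), we find
$$
2^{-j}\sqrt{r_j}\,Y_j\le2^{1-N}2^{-j}\big(\iota_j+\|Z_j-Z_j'\|\big)+\sqrt7\sum_{m<j}\kappa(j-m)\,2^{-m}\sqrt{R_m}\,f_m .
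$$
Since $\sum_{i\ge1}\kappa(i)\le C2^{-N/2}$, Young's convolution inequality gives
$$
\mathcal H\le C2^{-N}(\mathcal I+\mathcal T+\mathcal D). \tag{11}
$$
For $n\in B_j$ with $j>N$, the two numbers $|z_t(n)-z'_t(n)|$ and $\|z_t(n)\overline{\Psi^{(n)}}-z'_t(n)\overline{\Psi'^{(n)}}\|$ differ by at most $|z_t(n)|Y_j$. Also $n^{-1}\le2^{N+1-j}$. Hence
$$
\bigg|\sqrt{\mathcal A}-\Big(\sum_t\sum_{n\ge2}n^{-2}|z_t(n)-z_t'(n)|^2\Big)^{1/2}\bigg|\le2^{N+1}\sqrt{\mathcal H}. \tag{12}
$$

### C.4 The upper bound

The map $w\mapsto w^{[a]}$ is $a$-Lipschitz, and $a_n\le2^j/n$ for $n\in B_j$. Since $s_1=0$, it follows that
$$
\mathcal I\le2\|z-z'\|_*^2+2\mathcal H .
$$
Next, $w_j\le\sum_{n\le2^j}|z_t(n)-z_t'(n)|^2$, so $\mathcal W\le\frac43\|z-z'\|_*^2$. By (8) and (9), $\mathcal T+\mathcal D\le C(\mathcal I+\mathcal W)$. Now (11) gives
$$
\mathcal H\le C2^{-N}\big(\|z-z'\|_*^2+\mathcal H\big).
$$
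We require $N$ to be so large that $C2^{-N}\le\frac12$ here. Then $\mathcal H$, $\mathcal I$, $\mathcal T$ and $\mathcal D$ are all $\lesssim\|z-z'\|_*^2$. The same holds for $\mathcal A$ by (12), and for $\mathcal Q\le\mathcal D$.

### C.5 The lower bound

By (6), $\mathcal D\le\mathcal Q+4\mathcal T$ and $\mathcal W\le\mathcal T$. It remains to control $\mathcal V$, and for this we use the last cell.

There $R_j(L)=R_j'(L)\ge2^{j-N}$, so $\sum_j2^{-j}f_j(L)^2\lesssim\mathcal T+\mathcal D$. Take norms in (10) in the space $\ell^2$ with weights $2^{-j}$. This gives $2\|d(L)\|\le\sqrt2\,\|d(L)\|+\|f(L)\|$, and therefore
$$
\sum_j2^{-j}d_j(L)^2\lesssim\mathcal T+\mathcal D .
$$
At $t=L$ we also have
$$
d_j(L+1)^2\le d_j^2+\varepsilon2^{-j}\|U_j-U_j'\|^2,\qquad\|U_j-U_j'\|\le\iota_j+\sqrt{R_j}\,d_j .
$$
Thus $\mathcal V\lesssim\mathcal T+\mathcal D\lesssim\mathcal T+\mathcal Q$.

Now (8) gives $\mathcal I\lesssim\mathcal T+\mathcal Q$, and (11) gives the same bound for $\mathcal H$. Finally $Z_0(t)=z_t(1)$, so (12) yields
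$$
\|z-z'\|_*^2\lesssim\mathcal I+\mathcal A+\mathcal H\lesssim\mathcal T+\mathcal A+\mathcal Q .\qquad∎
$$

## D Proof of Proposition 3.5

Here $R_j'=R_j$, and corresponding coordinates of primed and unprimed vectors have the same modulus. For two such vectors define
$$
\delta(v,v')=\Big(\sum_\alpha|v_\alpha|^{1/2}\,|v_\alpha-v_\alpha'|^{3/2}\Big)^{2/3}.
$$
This is the $L^{3/2}$ distance between their phases, with weights $|v_\alpha|^2$. It has the following properties:

- $\delta^{3/2}$ is additive over direct sums, and is multiplied by $|c|^2$ when both vectors are multiplied by $c$.
- $\delta$ is subadditive over tensor products of unit vectors.
- $\delta(e^{i\theta}v,v)\le\min(|\theta|,2)$ for a unit vector $v$.
- $\|v-v'\|^2\le\sqrt2\,\delta(v,v')^{3/2}$.

Let $\hat U_j=U_j/\sqrt{R_j}$, and set
$$
\beta_j(t)=\delta\big(e^{i2^jG_t}\Psi_j(t),\Psi_j'(t)\big),\qquad c_j(t)=\delta\big(e^{i2^jG_t}\hat U_j(t),\hat U_j'(t)\big).
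$$
For a nonnegative family $x=(x_j(t))$, write $[x]^{3/2}=\sum_{t,j}4^{-j}R_j(t)\,x_j(t)^{3/2}$. Both $[\beta]$ and $[c]$ are finite.

### D.1 Contraction across levels

Since $2^j=a_nn+s_n$, the definition of $U_j$ gives
$$
R_jc_j^{3/2}\le R_{j-1}(2\beta_{j-1})^{3/2}+r_j\Big(\sum_{l\le j-N}\beta_l\Big)^{3/2}.
$$
By (4), $4^{-j}r_j\le7\cdot2^{l-j}4^{-l}R_l$ for $l\le j$. Young's inequality therefore gives
$$
\sum_{t,j}4^{-j}r_j\Big(\sum_{l\le j-N}\beta_l\Big)^{3/2}\le C2^{-N}[\beta]^{3/2}. \tag{13}
$$
Consequently $[c]^{3/2}\le(2^{-1/2}+C2^{-N})[\beta]^{3/2}$. Our second and last requirement on $N$ is that this factor be at most $0.9$.

Put $\hat U_j(0)=\hat U_j'(0)=1$, $c_j(0)=0$ and $p_j(0)=1$. Unfolding the recursion,
$$
\Psi_j(t)=\bigoplus_{0\le s<t}\sqrt{\pi_j(s,t)}\;\hat U_j(s),\qquad\pi_j(s,t)=p_j(s)\prod_{s<u<t}(1-p_j(u)).
$$
Hence
$$
\beta_j(t)^{3/2}\le\sum_{s<t}\pi_j(s,t)\Big(c_j(s)+\min\big(2^j|G_t-G_s|,2\big)\Big)^{3/2}.
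$$
For $s\ge1$,
$$
\sum_{t>s}R_j(t)\pi_j(s,t)=R_j(s)\sum_{t>s}p_j(t)\prod_{s<u<t}(1-p_j(u))\le R_j(s).
$$
Minkowski's inequality now gives $[\beta]\le[c]+\mathcal B^{2/3}$, where
$$
\mathcal B=\varepsilon^{-1}\sum_j2^{-j}\sum_{0\le s<t\le L}p_j(t)\,\pi_j(s,t)\min\big(2^j|G_t-G_s|,2\big)^{3/2}.
$$
Absorbing $[c]$, we obtain $[\beta]^{3/2}+[c]^{3/2}\le C\mathcal B$.

### D.2 Summation over scales

Let $\tilde p_j(t)=\min_{l\le j}p_l(t)$. By (4), $\tilde p_j\le p_j\le7\tilde p_j$. Take independent uniform variables $\xi_1,\dots,\xi_L$ on $[0,1]$, and define the random sets
$$
\mathcal N_j=\{0\}\cup\{t\ge1:\ \xi_t\le\tilde p_j(t)\}.
$$
These sets decrease with $j$. Moreover, $p_j(t)\pi_j(s,t)$ is at most $49$ times the probability that $s$ and $t$ are consecutive points of $\mathcal N_j$. When they are, we call $(s,t]$ a gap of $\mathcal N_j$.

Let $\eta_u=|G_u-G_{u-1}|$. If $u$ lies in a gap of $\mathcal N_j$, let $x_{j,u}$ be $2^j$ times the sum of $\eta$ over that gap. With $\varphi(x)=\min(x^{1/2},2^{3/2}/x)$,
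$$
\mathcal B\le C\,\mathbb E\sum_{u:\,\eta_u>0}\eta_u\sum_j\varphi(x_{j,u}),
$$
where the inner sum is over those $j$ for which the gap exists. The gap containing $u$ can only grow with $j$, so $x_{j+1,u}\ge2x_{j,u}$. The inner sum is therefore bounded by an absolute constant, and $\mathcal B\le C\,TV(G)$.

### D.3 Conclusion

The second term in the proposition is at most $\sqrt2\,[\beta]^{3/2}$. For the first, note that the coordinates of $\Phi(z)$ are unchanged if $U_j,\Psi_j$ are both multiplied by $e^{i2^jG_t}$, and $z_t(n),\Psi^{(n)}$ are both multiplied by $e^{inG_t}$. Thus
$$
\iota_j^2\le\sqrt2\,R_j(c_j+\beta_j)^{3/2},
$$
and $\mathcal A$ is at most $\sqrt2\cdot4^{N+1}$ times the left side of (13). Hence $\mathcal T+\mathcal A\lesssim TV(G)$. ∎

## E Proof of Proposition 3.6

By (3), $|k_j(t+1)-k_j(t)|\le2\max(p_j,p_j')\le2\varepsilon$. Together with (4), this gives
$$
|k_j(t+1)-k_j(t)|+|e_j(t+1)^2-e_j(t)^2|\le C2^{-j}\bar R_j(t),\qquad|e_j(t+1)^2-e_j(t)^2|\le12\varepsilon. \tag{14}
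$$

### E.1 Construction of the shift

Fix $\theta\in[\frac1{200},\frac1{100}]$. Let $J(t)$ be the least $j\ge0$ with $e_j(t)^2>\theta$, and let $J(t)=\infty$ if there is none. For $j<J(t)$,
$$
|k_j|,\,|k_{j+1}|\ge1-\tfrac12e_j^2,\qquad\text{and}\qquad\alpha_j:=\arg\big(k_{j+1}\overline{k_j}^{\,2}\big)\ \text{ satisfies }\ |\alpha_j|\le2e_j\le\tfrac15 .
$$
If $J(t)\ge1$, define for $0\le j\le J(t)$
$$
g_j(t)=\arg k_0+\sum_{m<j}2^{-m-1}\alpha_m\ \in\ \mathbb R/2\pi\mathbb Z .
$$
By induction, $e^{i2^jg_j}=k_j/|k_j|$ for finite $j$.

Set $g(t)=g_{J(t)}(t)$ if $J(t)\ge1$, and $g(t)=0$ otherwise. Since all $k_j(1)=1$, we have $g(1)=0$. Lift $g$ to a real sequence $G$ with $G_0=G_1=0$ and increments of least possible modulus.

### E.2 The quartic term

For $j<J(t)$ we have $\|e^{i2^jg_j}\Psi_j-\Psi_j'\|^2=2-2|k_j|\le e_j^2$. Therefore
$$
\|e^{i2^jG_t}\Psi_j-\Psi_j'\|\le2\sum_{m\ge j}2^{j-m}e_m .
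$$
By Hölder's inequality and $e_m\le2$, the fourth power of the right side is at most $C\sum_{m\ge j}8^{j-m}e_m^2$. Since $\bar R_j\le\bar R_m$ and $8>4$, these levels contribute at most $C\sum_m4^{-m}\bar R_me_m^2$ at time $t$.

If $J=J(t)$ is finite, then by (4) the levels $j\ge J$ contribute at most
$$
16\sum_{j\ge J}4^{-j}\bar R_j\le C4^{-J}\bar R_J\le C4^{-J}\bar R_Je_J^2 .
$$
Summing over $t$ and using (6), the quartic term is at most $C\mathcal T$, for every $\theta$.

### E.3 The total variation

Fix $1\le t<L$, and let $J=\min(J(t),J(t+1))$. Suppose first that $J\ge1$. For finite $j\le J$, the angle $\omega_j=\arg\big(k_j(t+1)/k_j(t)\big)$ satisfies $|\omega_j|\le2|k_j(t+1)-k_j(t)|$. For $m<J$,
$$
\alpha_m(t+1)-\alpha_m(t)=\omega_{m+1}-2\omega_m,
$$
because the two sides agree modulo $2\pi$ and both have modulus less than $1$. Telescoping gives
$$
g_j(t+1)-g_j(t)=2^{-j}\omega_j .
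$$
If $J=\infty$, it follows that $G_{t+1}=G_t$. If $J$ is finite, (14) gives
$$
|G_{t+1}-G_t|\le C4^{-J}\bar R_J(t)+C2^{-J}\,\mathbf 1_{\{J(t)\ne J(t+1)\}} .
$$
This last inequality also holds, trivially, when $J=0$.

When $J$ is finite, $e_J^2>\theta$ at one of the two times, so (14) implies $e_J(t)^2\ge\frac1{400}$. If in addition $J(t)\ne J(t+1)$, then $\theta$ lies between $e_J(t)^2$ and $e_J(t+1)^2$.

Now choose $\theta$ uniformly at random. For each fixed $j$, the probability that $\theta$ lies between $e_j(t)^2$ and $e_j(t+1)^2$ is at most $C2^{-j}\bar R_j(t)$, by (14). Hence
$$
\mathbb E\,|G_{t+1}-G_t|\le C\sum_{j:\ e_j(t)^2\ge1/400}4^{-j}\bar R_j(t)\le C\sum_j4^{-j}\bar R_j(t)\,e_j(t)^2 .
$$
By (6), some value of $\theta$ gives $TV(G)\le C\mathcal T$. ∎

## F Proof of Theorems 3.7 and 3.1

**Theorem 3.7.** Let $z=z^\mu$, $z'=z^\nu$ and $X=\|\Phi(z)-\Phi(z')\|^2$. For every shift $G$, Propositions 3.5 and 3.4 give
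$$
X\le2\|\Phi(z)-\Phi(Gz)\|^2+2\|\Phi(Gz)-\Phi(z')\|^2\lesssim TV(G)+\|Gz-z'\|_*^2 .
$$
By Lemma 3.2, $X\lesssim OPT_1(\mu,\nu)$.

Conversely, take $G$ from Proposition 3.6, so that $TV(G)\lesssim X$. Let $z''=Gz$, and note that $R_j''=R_j$. By Proposition 3.5, $\|\Phi(z'')-\Phi(z')\|^2\lesssim X$. Also,
$$
\mathcal Q(z'',z')\le8\sum_{t,j}4^{-j}\bar R_j\Big(\|e^{i2^jG_t}\Psi_j-\Psi_j''\|^4+\|e^{i2^jG_t}\Psi_j-\Psi_j'\|^4\Big).
$$
The second part of this sum is $\lesssim X$ by the choice of $G$. In the first part we use $\bar R_j\le3R_j+2w_j$ and the fact that the norms are at most $2$. Proposition 3.5 and (6) then bound it by a constant times $TV(G)+\mathcal W\lesssim X$.

Applying Proposition 3.4 to the pair $(z'',z')$, we conclude that
$$
\|Gz-z'\|_*^2+TV(G)\lesssim X .
$$
Lemma 3.2 finishes the proof. ∎

**Theorem 3.1.** By dilation we may take $\lambda=1$, and by Section 2.3 it suffices to embed a finite family of measures. If they have compact support, a translation and a common rescaling of mass reduce this to Theorem 3.7.

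In general, restrict the measures to $[-M,M]$. By (1), their pairwise costs converge to the original ones as $M\to\infty$. The corresponding negative definite matrices are bounded, so a subsequence converges. The limit is negative definite and satisfies the same two-sided estimate. ∎

## G Proof of Corollaries 4.1 and 4.2

**Corollary 4.1.** Let $\mu_\theta$ be the image of $\mu$ under $x\mapsto\theta\cdot x/\sqrt{\lambda(\theta)}$, and set
$$
K(\mu,\nu)=\int\lambda(\theta)\,\|\Phi_1(\mu_\theta)-\Phi_1(\nu_\theta)\|^2\,d\sigma(\theta).
$$
By dominated convergence, the image of $\mu$ under $x\mapsto v\cdot x$ depends continuously on $v$ with respect to $OPT_1$. Hence the integrand is measurable. An integral of negative definite kernels is negative definite, and the bounds follow from Theorem 3.1. ∎

**Corollary 4.2.** The case $d=1$ is Theorem 3.1. For $d\ge2$ it is enough to consider the plane.

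Let $EMD_n$ be the space of functions of sum zero on the grid $\{1,\dots,n\}^2$. Its norm is the least cost of moving the positive part to the negative part, with the $\ell^1$ ground distance. By [1, Corollary 1.6], which builds on [17], these norms admit no sketches of constant size and constant approximation factor, uniformly in $n$. Hilbert space does admit such sketches. So the square roots of the $EMD_n$ distances do not embed in Hilbert space with uniformly bounded distortion.

Suppose that $\sqrt{OPT_\lambda}$ on the plane embeds for one $\lambda$. By dilation, it embeds with the same distortion for $\lambda=n$. Let $\chi$ be the counting measure on the grid, and fix finitely many elements of $EMD_n$. We claim that for any two of them, $f$ and $g$, and all large $M$,
$$
OPT_n(M\chi+f,\ M\chi+g)=\|f-g\|_{EMD}.
$$
For the inequality $\ge$, complete any partial plan to a full one, and use $\|x-y\|_1\le\min(\|x-y\|^2,2n)$ on the grid. For the inequality $\le$, route an optimal flow for $f-g$ along the unit edges of the grid, and leave all other mass in place. This defines a plan once $M$ exceeds the total flow plus $\|f\|_\infty$.

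Thus all finite subsets of all the spaces $(EMD_n,\sqrt{\|\cdot\|_{EMD}})$ embed with one and the same distortion. By Section 2.3 the spaces themselves do, which is a contradiction. ∎
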